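# On detecting missing points in a log-gas, with applications to testing hyperuniformity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting points independently destroys hyperuniformity, however small the deletion probability. Thinned processes are therefore a standard hard alternative for tests of hyperuniformity, and the case of rare deletions from the Ginibre ensemble was left open by Hawat, Gautier, Bardenet and Lachièze-Rey. We solve this problem, in the large-window limit, for stationary log-gases in dimension $d\in\{1,2\}$ at every inverse temperature $\beta$. This class includes the Ginibre ensemble, the $\mathrm{Sine}_\beta$ processes and the bulk limits of the two-dimensional one-component plasma.

There is a sharp phase transition. If $\beta\ge 2d$, finitely many missing points can be counted exactly and located from one sample. If $\beta<2d$, they can be neither consistently detected nor located, even though these processes are number rigid. In that case the likelihood ratio converges to an explicit functional of Gaussian multiplicative chaos, which for the Ginibre ensemble in a disk is a random Fredholm determinant. We deduce the optimal asymptotic power of a test at every temperature.

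## 1 Introduction

A stationary point process is hyperuniform when its structure factor $S$ vanishes at the origin. Several procedures now assess this property from data (Hawat et al., 2023; Klatt, Last and Henze, 2022; Mastrilli, Błaszczyszyn and Lavancier, 2024; Björklund, 2026). To judge such a procedure, one would like to know how well the best possible test performs.

A natural benchmark is independent thinning. Retaining each point with probability $p$ changes $S$ into $pS+1-p$, so that $S(0)=1-p$ can be made arbitrarily small (Kim and Torquato, 2018). Hawat et al. (2023) apply their test to the thinned Ginibre ensemble and leave open the critical case of $p$ close to one. In a window of size $R$, the problem becomes nontrivial when $1-p$ is of order $R^{-d}$. Only finitely many points are then missing, and the question is whether anyone can tell.

One might expect so. The Ginibre ensemble is number rigid (Ghosh and Peres, 2017): a point removed from a *known* bounded region is detected almost surely. Here, however, the location is unknown. In a log-gas, a missing point acts as a unit charge, with Boltzmann weight about $R^{-\beta/2}$, and it has about $R^d$ possible positions. This is the balance of energy and entropy of Kosterlitz and Thouless (1973), and it suggests a threshold at $\beta=2d$. The difficulty is to show that nothing else in the sample, such as the vacancy left behind, gives the missing point away.

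Our contributions are $(i)$ a proof that the threshold is $\beta=2d$, with the critical value in the detectable phase, $(ii)$ the limit of the likelihood ratio below the threshold, and $(iii)$ the optimal asymptotic power at every $\beta$. In particular, one missing level in a long stretch of the GUE bulk process can be detected with probability tending to one. This is impossible for the GOE bulk process and for the Ginibre ensemble.

Section 2 introduces log-gases and the limiting Gaussian model. Section 3 states the results and Section 4 proves the main theorem, with two estimates deferred to the appendices. Section 5 concludes.

**Related work.** The statistical papers above study particular procedures. We bound the power of all tests, including those that use the microscopic geometry of the sample. Missing levels are a classical concern in spectroscopy (Bohigas and Pato, 2004). Number rigidity of log-gases holds at all temperatures (Chhaibi and Najnudel, 2018; Dereudre et al., 2021; Leblé, 2024), so it does not see our transition. A different transition, for deleting a point near a fixed site of a perturbed lattice, was found by Peres and Sly (2014).

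The closest results concern finite ensembles. When all particles are observed, the likelihood ratio for one missing particle is a weighted integral of the $\beta$-th power of the modulus of the characteristic polynomial. Convergence of such powers to multiplicative chaos was proved by Lambert and Najnudel (2024) for the circular $\beta$-ensemble, and by Bourgade, Dubach, Hartung and Keles (2025) for Ginibre matrices. We use neither these results nor any exact solvability. We treat infinite systems seen through a window, including the planar gas at general $\beta$.

Two ideas are borrowed. The view of chaos as the density of a randomly shifted Gaussian field is developed by Shamov (2016), after Kahane (1985); see Arias-Castro et al. (2008) for a related detection problem on trees. The change of variables of Section 4.1 goes back to Johansson (1998), and to Leblé and Serfaty (2018) and Bauerschmidt et al. (2019) in the plane.

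**Notation.** Throughout, $d\in\{1,2\}$ and $\ell(x)=\log|x|$. We write $B(u,r)$ for a ball, $B_r=B(0,r)$, and $\hat f(k)=\int f(x)e^{-ik\cdot x}dx$. Thus $\hat\ell(k)=-d\pi|k|^{-d}$ for $k\ne0$. Configurations are identified with counting measures. We fix a smooth, radial, nonincreasing cutoff $\chi$, equal to $1$ on $B_1$ and to $0$ outside $B_2$, and a smooth probability density $\theta$ supported in $B_1$. The space $\mathcal D_0$ consists of the $b\in C_c^\infty(\mathbb R^d)$ with $\int b=0$, and $\mathcal E(b)=-\int(\ell*b)\,b$. Finally, $\|\cdot\|_{\rm TV}$ is the total mass of the variation of a signed measure.

## 2 Log-gases and their thinnings

### 2.1 Linear statistics and the structure factor

Let $\mathcal X$ be a simple, stationary, locally square integrable point process. We choose the unit of length so that its intensity is $1$, and put $\bar{\mathcal X}=\mathcal X-\mathrm{Leb}$. The structure factor measure $\mathcal S$ satisfies $\mathbb E|\bar{\mathcal X}(f)|^2=(2\pi)^{-d}\int|\hat f|^2d\mathcal S$. We require
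$$\mathcal S(B_t)\le Ct^{2d},\qquad t>0.\tag{1}$$
Only small $t$ matters, because $\mathcal S$ is translation bounded. For instance, (1) holds if $S(k)=O(|k|^d)$ near zero.

Define $\zeta_R(f)=\bar{\mathcal X}(f(\cdot/R))$. By (1), uniformly in $R$,
$$\mathbb E|\zeta_R(f)|^2\le C\|f\|_*^2,\qquad \|f\|_*^2=\sum_{n\in\mathbb Z}\ \sup_{2^n\le|k|<2^{n+1}}|k|^{2d}|\hat f(k)|^2 .\tag{2}$$
The norm $\|\cdot\|_*$ is invariant under dyadic dilations. For functions supported in a fixed ball, it is bounded by a multiple of the $C^{d+1}$ norm. We record three tools.

First, let $\mathcal T$ be the space of smooth $f$ with $|\nabla^nf(x)|\le C_n(1+|x|)^{-1-n}$ for all $n\geq 0$. It contains $\ell*b$ for $b\in\mathcal D_0$. A dyadic decomposition gives $\|f-\chi(\cdot/L)f\|_*=O(1/L)$. Hence $\zeta_R(f)=\lim_{L\to\infty}\zeta_R(\chi(\cdot/L)f)$ exists in $L^2$, uniformly in $R$, and almost surely along geometric sequences of $L$. The bound (2) extends to $\mathcal T$.

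Second, with $e_k(x)=\chi(x/5)e^{ik\cdot x/5}$, set
$$D_s(u)=\sum_{k\in\mathbb Z^d}(1+|k|)^{-2d-2}\Big|\bar{\mathcal X}\Big(e_k\big(\tfrac{\cdot-u}{s}\big)\Big)\Big| .$$
This field is stationary in $u$, and $\sup_s\mathbb ED_s(0)^2<\infty$ by (2). For smooth $f$ and $\Phi$ supported in $B_5$ and $B_5\times B_5$, expansion in Fourier series gives
$$\begin{aligned}\Big|\int f\big(\tfrac{x-u}s\big)\bar{\mathcal X}(dx)\Big|&\le C\|f\|_{C^{2d+2}}D_s(u),\\ \Big|\iint\Phi\big(\tfrac{x-u}s,\tfrac{y-u}{s'}\big)\bar{\mathcal X}(dx)\bar{\mathcal X}(dy)\Big|&\le C\|\Phi\|_{C^{4d+4}}D_s(u)D_{s'}(u).\end{aligned}\tag{3}$$

Third, we use the ergodic theorem (Nguyen and Zessin, 1979). If $\tau$ is a stationary signed random measure whose variation has finite intensity, then almost surely $r^{-d}\int f(x/r)\tau(dx)\to\bar\tau\int f$. This holds for all $f\in C_c$ and for indicators of bounded convex sets, with $\bar\tau$ a random constant. For $\tau=\mathcal X$, (2) forces $\bar\tau=1$.

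### 2.2 Stationary log-gases

For a configuration $\eta$ that differs from $\mathcal X$ by finitely many points, define the potential
$$V_\eta(y)=\lim_{n\to\infty}\int\chi(2^{-n}z)\Big[\ell(y-z)-\tfrac12\log(1+|z|^2)\Big](\eta-\mathrm{Leb})(dz).$$
By (3), the $n$-th increment is $O(2^{-n}D_{2^n}(0))$, locally uniformly in $y$, so the limit exists almost surely. The same bound shows that moving the origin only changes $V_\eta$ by an additive constant. Put
$$\nu_\eta(dy)=e^{\beta V_\eta(y)}dy,\qquad\Delta_\beta(y_1,\dots,y_m)=\prod_{i<i'}|y_i-y_{i'}|^\beta .$$

**Assumption A1.** *$\mathcal X$ is a simple, stationary, locally square integrable point process of intensity $1$ satisfying (1). For some $\beta>0$, it satisfies the canonical Dobrushin–Lanford–Ruelle (DLR) equations: for every ball $Q$, given $\mathcal X\setminus Q$ and $\mathcal X(Q)=N$, the points in $Q$, in random order, have law proportional to $\Delta_\beta\,\nu_{\mathcal X\setminus Q}^{\otimes N}$ on $Q^N$.*

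No mixing, ergodicity or uniqueness is assumed. Appendix C checks, from known results, that Assumption A1 holds for:

- the Ginibre ensemble ($d=2$, $\beta=2$);
- the $\mathrm{Sine}_\beta$ process ($d=1$, any $\beta>0$);
- every bulk limit point of the one-component plasma ($d=2$, any $\beta>0$).

We shall use the following consequence of the DLR equations. Draw $X_1,\dots,X_m$ uniformly without replacement from $\mathcal X\cap Q$, and let $\xi=\mathcal X\setminus\{X_1,\dots,X_m\}$. On the event $\mathcal X(Q)\ge m$,
$$\mathrm{Law}(X_1,\dots,X_m\mid\xi)\ \propto\ \Delta_\beta\,\nu_\xi^{\otimes m}\quad\text{on }Q^m.\tag{4}$$

### 2.3 Rare thinning

Let $W$ be a bounded open convex set containing the origin. We observe a pattern in the window $RW$, and consider the following laws:

- $P_R$ is the law of $\mathcal X\cap RW$;
- $P_{R,\lambda}$ is its law after independent thinning with retaining probability $p=1-\lambda/|RW|$;
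- $P_R^{(j)}$ is its law after removing $j$ uniformly chosen points, or all points if there are fewer.

Since $\mathcal X(RW)/|RW|\to1$, the Poisson approximation of the binomial law gives
$$\Big\|P_{R,\lambda}-e^{-\lambda}\sum_{j\ge0}\frac{\lambda^j}{j!}P_R^{(j)}\Big\|_{\rm TV}\to0.\tag{5}$$
Write $\omega_R(f)=\sum_xf(x/R)-R^d\int f$, where the sum runs over the points that have not been removed.

The scale $1-p\asymp R^{-d}$ is the only nontrivial one. If $(1-p)R^d\to0$, then with high probability no point is removed. If $(1-p)R^d\to\infty$, take a nonzero $0\le f\in C_c^\infty(W)$. The statistic $\omega_R(f)$ has mean $-(1-p)R^d\int f$ and variance $O(1+(1-p)R^d)$, so it yields a consistent test.

### 2.4 A Gaussian model and its chaos

Let $\zeta$ be the centered Gaussian random distribution with
$$\operatorname{Var}\zeta(f)=\frac1{d\pi\beta\,(2\pi)^d}\int|k|^d|\hat f(k)|^2dk .$$
It extends in $L^2$ to the Sobolev space $\dot H^{d/2}$ of functions modulo constants, and
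$$\operatorname{Cov}(\zeta(f),\zeta(\ell*b))=-\beta^{-1}\int fb,\qquad b\in\mathcal D_0.\tag{6}$$

We recall some facts on multiplicative chaos (Kahane, 1985; Rhodes and Vargas, 2014; Berestycki, 2017). Let $h$ be a centered Gaussian field on an open set $O$, whose covariance $G(x,y)$ is $-\ell(x-y)$ plus a smooth function. Let $h_\varepsilon$ be its mollification. If $\beta<2d$, the measures
$$\exp\big(\sqrt\beta\,h_\varepsilon(x)-\tfrac\beta2\mathbb Eh_\varepsilon(x)^2\big)\,dx$$
converge to a random measure $M$, with convergence in $L^1$ against compactly supported test functions. The mean of $M$ is Lebesgue measure. Almost surely, $M$ has full support and no atoms.

Suppose that $h$ is linear in $\zeta$, and that $\sqrt\beta\operatorname{Cov}(\zeta(f),h(x))=-\sigma_x(f)$ for some measures $\sigma_x$. Then, for measurable $F\ge0$,
$$\mathbb E\int_{O^m}F(\zeta,x)\prod_{i<i'}e^{-\beta G(x_i,x_{i'})}M^{\otimes m}(dx)=\int_{O^m}\mathbb EF\Big(\zeta-\sum_i\sigma_{x_i},x\Big)dx.\tag{7}$$
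For $m=1$ this is the usual Girsanov formula for chaos. The general case follows by induction, since adding $\sqrt\beta\,G(x,\cdot)$ to $h$ multiplies $M$ by $e^{\beta G(x,\cdot)}$ away from $x$.

Let $G_W$ be the Green function of $(d\pi)^{-1}(-\Delta)^{d/2}$ with zero values outside $W$. For the unit disk and the interval $(-1,1)$ it equals, respectively,
$$\log\Big|\frac{1-x\bar y}{x-y}\Big|\qquad\text{and}\qquad\log\frac{1-xy+\sqrt{(1-x^2)(1-y^2)}}{|x-y|}.$$
The field $h_W(x)=-\sqrt\beta\,\zeta(G_W(x,\cdot))$, understood as a distribution in $x$, is a function of the restriction $\zeta|_W$. It has covariance $G_W$, and (7) applies to $\zeta|_W$ with $\sigma_x=\delta_x$. For $\beta<2d$, let $M_W$ be its chaos, and set $Z^{(0)}=1$ and
$$Z^{(j)}=\frac1{|W|^j}\int_{W^j}\prod_{i<i'}e^{-\beta G_W(x_i,x_{i'})}M_W^{\otimes j}(dx),\qquad Z_\lambda=e^{-\lambda}\sum_{j\ge0}\frac{\lambda^j}{j!}Z^{(j)}.\tag{8}$$
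Let $y_1,\dots,y_j$ be uniform in $W$, independent of each other and of $\zeta$. By (7), $Z^{(j)}$ is the density of the law of $\zeta|_W-\sum_i\delta_{y_i}$ with respect to that of $\zeta|_W$. The variables $Z^{(j)}$ and $Z_\lambda$ are positive and have mean one.

## 3 The optimal test against thinning

### 3.1 A phase transition

Let $\Pi_R\subset W$ be the set of missing points, rescaled by $1/R$.

**Theorem 1.** *Under Assumption A1, the following holds as $R\to\infty$.*

*(a) Let $\beta<2d$. Let $\Psi$ be a bounded continuous function of finitely many linear statistics with test functions in $C_c^\infty(W)$. For every $\lambda>0$,*
$$\limsup_{R\to\infty}\big\|P_{R,\lambda}-\Psi(\omega_R)P_R\big\|_{\rm TV}\le\mathbb E|Z_\lambda-\Psi(\zeta)|.\tag{9}$$
*Consequently, $P_{R,\lambda}$ and $P_R$ are mutually contiguous, and under $P_R$,*
$$\Big(\frac{dP_{R,\lambda}}{dP_R}\Big)_{\lambda>0}\Longrightarrow(Z_\lambda)_{\lambda>0}$$
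*in finite-dimensional distributions. The same holds for $P_R^{(j)}$ and $Z^{(j)}$. Moreover, for any estimator $\hat x_R\in\overline W$ and any $\varepsilon_R\to0$, the probability that $\hat x_R$ is within $\varepsilon_R$ of a point of $\Pi_R$ tends to zero.*

*(b) Let $\beta\ge2d$. There are estimators $\hat\Pi_R$ such that, for every fixed $j$ or $\lambda$, we have $\#\hat\Pi_R=\#\Pi_R$ with probability tending to one, and the Hausdorff distance between the two sets tends to zero in probability.*

The right-hand side of (9) can be made arbitrarily small. Thus, below the threshold, macroscopic smooth linear statistics are asymptotically sufficient. Gap sizes, Voronoi cells and all other local features add no information.

### 3.2 The best achievable power

**Corollary 2.** *Fix $\alpha\in(0,1)$ and $\lambda>0$. The largest power of a level-$\alpha$ test of $P_R$ against $P_{R,\lambda}$ converges to*
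$$\begin{cases}1-(1-\alpha)e^{-\lambda}&\text{if }\beta\ge2d,\\ \mathbb E\big[Z_\lambda\mathbf 1_{Z_\lambda>z}\big],\ \text{ where }\mathbb P(Z_\lambda>z)=\alpha,&\text{if }\beta<2d.\end{cases}$$
*The second value lies strictly between $\alpha$ and the first. It also strictly exceeds the best power, in the Gaussian model, of level-$\alpha$ tests that are even functions of the observed field.*

The first value is the power of an oracle who is told the number of missing points. The last statement bears on current practice. For a taper $f\in C_c^\infty(W)$, the directly debiased tapered estimator of $S(k/R)$ in Hawat et al. (2023) is $R^{-d}|\omega_R(fe^{-ik\cdot})|^2$, which is even in $\omega_R$. Tests given by an almost everywhere continuous function of finitely many such estimates, multiplied by $R^d$, thus lose a fixed amount of power, however many tapers and wavevectors they use.

*Proof.* The oracle bound follows from (5). For $\beta\ge2d$, it is attained by rejecting when $\hat\Pi_R\neq\emptyset$ and randomizing otherwise.

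Let $\beta<2d$, and fix a nonzero $0\le g\in C_c^\infty(W)$. Decompose $\zeta|_W=\zeta^\perp-tg$, where $t$ is a nondegenerate Gaussian variable independent of $\zeta^\perp$. Then $M_W=e^{\beta tG_Wg}M^\perp$, with $M^\perp$ a function of $\zeta^\perp$. Since $G_Wg>0$, the variable $Z_\lambda$ increases strictly from $e^{-\lambda}$ to $\infty$ as $t$ runs over $\mathbb R$. In particular, its law has no atoms.

The formula now follows from Theorem 1(a) and the Neyman–Pearson lemma. The strict inequalities hold because $Z_\lambda$ is nonconstant and exceeds $e^{-\lambda}$. The optimal test in the Gaussian model is almost surely unique and has the form $\{t>t_0(\zeta^\perp)\}$ with $t_0$ finite, so it is not even. Even tests of level $\alpha$ form a weak-$*$ compact set, so their best power is attained, and is strictly smaller. ∎

### 3.3 The case of the Ginibre ensemble

**Corollary 3.** *Let $\mathcal X$ be the Ginibre ensemble and $W$ the unit disk. No test consistently detects the removal of a fixed number of uniformly chosen points. Under $P_R$,*
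$$\frac{dP_{R,\lambda}}{dP_R}\Longrightarrow e^{-\lambda}\det\Big(I+\frac\lambda\pi\mathcal K\Big)_{L^2(M_W)},\qquad\mathcal K(x,y)=\frac{\sqrt{(1-|x|^2)(1-|y|^2)}}{1-x\bar y},$$
*where $M_W$ is the chaos of parameter $\sqrt2$ of the Dirichlet Gaussian free field.*

*Proof.* Here $\beta=2<4$. Cauchy's determinant identity gives
$$\det[\mathcal K(x_i,x_{i'})]=\prod_{i<i'}\Big|\frac{x_i-x_{i'}}{1-x_i\bar x_{i'}}\Big|^2=\prod_{i<i'}e^{-2G_W(x_i,x_{i'})}.$$
The kernel $\mathcal K$ is continuous and positive definite, with trace $M_W(W)<\infty$. So (8) is its Fredholm series. ∎

## 4 Proof of Theorem 1

### 4.1 Transporting the points

Let $T$ be a smooth diffeomorphism equal to the identity outside a ball $Q$. If $\eta\cap Q=\{y_1,\dots,y_N\}$, set
$$\Lambda_T(\eta)=\sum_i\log\det DT(y_i)+\log\frac{\Delta_\beta(Ty_1,\dots,Ty_N)}{\Delta_\beta(y_1,\dots,y_N)}+\beta\sum_i\big[V_{\eta\setminus Q}(Ty_i)-V_{\eta\setminus Q}(y_i)\big].$$
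This does not depend on $Q$. A change of variables in the DLR equations gives, for $F\geq0$,
$$\mathbb E\big[F(T\mathcal X)e^{\Lambda_T(\mathcal X)}\big]=\mathbb EF(\mathcal X).\tag{10}$$

**Proposition 4.** *Let $v\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, $b=-\operatorname{div}v$, and $T^v_r(x)=x+r^{1-d}v(x/r)$. As $r\to\infty$,*
$$\Lambda_{T_r^v}(\mathcal X)=\beta\zeta_r(\ell*b)-\tfrac\beta2\mathcal E(b)+o(1),$$
*in probability, and almost surely along any geometric sequence.*

The proof is in Appendix A. It implies a central limit theorem, versions of which are known for our examples (Rider and Virág, 2007; Leblé, 2021; Serfaty, 2023). We include the short argument. Random distributions are viewed in the Polish space $H^{-s}_{\rm loc}$ for a large fixed $s$. By (3), $(\zeta_R)$ is tight there.

**Lemma 5.** *We have $\zeta_R\Rightarrow\zeta$, jointly with $\zeta_R(f)\Rightarrow\zeta(f)$ for $f\in\mathcal T$. Along any sequence $R\to\infty$, the variables $e^{\Lambda_{T_R^v}(\mathcal X)}$ are uniformly integrable.*

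*Proof.* Let $b\in\mathcal D_0$, write $b=-\operatorname{div}v$, and put $\sigma^2=\beta\mathcal E(b)$. Let $Y$ be a subsequential limit in law of $Y_R=\beta\zeta_R(\ell*b)$. By the ergodic theorem, applying $T_R^{tv}$ to $\mathcal X$ changes $Y_R$ by
$$t\beta\int\nabla(\ell*b)\cdot v+o(1)=-t\sigma^2+o(1).$$
Hence (10), Proposition 4 and Fatou's lemma give
$$\mathbb E\big[\Phi(Y-t\sigma^2)e^{tY-t^2\sigma^2/2}\big]\le\mathbb E\Phi(Y).$$
This holds for bounded continuous $\Phi\ge0$, and then for all continuous $\Phi\ge0$ by monotone convergence. Taking $\Phi=1$ and $\Phi(y)=e^{-ty}$ yields $\mathbb Ee^{tY}\le e^{t^2\sigma^2/2}\le\mathbb Ee^{-tY}$ for all real $t$. So $Y\sim\mathcal N(0,\sigma^2)$, in agreement with (6).

By (2), it remains to approximate $f\in C_c^\infty$ in $\|\cdot\|_*$ by functions $\ell*b$. If $d=2$, take $b=\Delta f/2\pi$. If $d=1$, the function $b=-\pi^{-1}(-\Delta)^{1/2}f$ has zero integral, and $b,b'=O(|x|^{-2})$. Truncate it smoothly and correct its integral by a multiple of $\theta$. The Fourier transform of the error is $o(1)\min(|k|^{1/2},|k|^{-1})$, which suffices.

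Finally, $e^{\Lambda_{T_R^v}}$ has mean one, and so does its limit in law. This gives uniform integrability. ∎

### 4.2 The posterior law of the missing points

In Sections 4.2 and 4.3 we assume $\beta<2d$. We first study an auxiliary experiment in which the whole space is observed.

Fix a closed ball $U$ whose interior contains $\overline W$, and an even integer $m\ge2$. Draw $X_1,\dots,X_m$ uniformly without replacement from $\mathcal X\cap RU$, which is possible with probability tending to one. Let $\xi$ be the remaining configuration, and put $x_{R,i}=X_i/R$. Then $\omega_R=\zeta_R-\sum_i\delta_{x_{R,i}}$ is a function of $\xi$.

Let $\mu_R$ be the probability measure on $U$ with density proportional to $e^{\beta V_\xi(Ry)}$. By (4),
$$\mathrm{Law}(x_R\mid\xi)\ \propto\ \Delta_\beta\,\mu_R^{\otimes m}.\tag{11}$$
The key estimate says that $\mu_R$ does not concentrate at the true locations.

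**Proposition 6.** *If $\beta<2d$, then for every $\delta>0$,*
$$\lim_{\varepsilon\to0}\limsup_{R\to\infty}\mathbb P\big(\mu_R(B(x_{R,1},\varepsilon))>\delta\big)=0.$$

The proof is in Appendix B.

### 4.3 Smooth linear statistics are sufficient

**Proposition 7.** *Let $\phi_R$ be measurable functions of the pattern in $RW$, with values in $[-1,1]$. Suppose that $(\zeta_R,\phi_R(\mathcal X))\Rightarrow(\zeta,\phi^0)$ along a sequence $R\to\infty$. Then, along that sequence and for every $j$,*
$$\int\phi_R\,dP_R^{(j)}\to\mathbb E[\phi^0Z^{(j)}].$$

*Proof.* Take $m\ge j$ in the auxiliary experiment. It is enough to consider a further subsequence along which
$$(\zeta_R,x_R,\mu_R,\phi_R(\xi),\phi_R(\mathcal X))\Longrightarrow(\zeta,x,\mu,\phi,\phi^0).$$
By the ergodic theorem, $x$ is uniform on $U^m$ and independent of $(\zeta,\phi^0)$. Put $\omega=\zeta-\sum_i\delta_{x_i}$.

*Step 1: $\mu$ has no atoms.* By Proposition 6 and exchangeability, $\mu(\{x_i\})=0$ almost surely for each $i$. Let $w(y)=\prod_{i\ge2}|y-x_i|^\beta$. For bounded continuous $F$ and $f$,
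$$\mathbb E\Big[F(\omega,\mu,\phi,x_2,\dots,x_m)\big(f(x_1)\mu(w)-\mu(fw)\big)\Big]=0,$$
because this identity follows from (11) at finite $R$ and passes to the limit. Since $\mu$ does not charge $x_2,\dots,x_m$, we have $\mu(w)>0$. So the conditional law of $x_1$ is $w\mu/\mu(w)$.

An atom of $\mu$ would differ from $x_2,\dots,x_m$. It would therefore equal $x_1$ with positive conditional probability, contradicting $\mu(\{x_1\})=0$. Thus $\mu$ has no atoms, and $\mu^{\otimes m}(\Delta_\beta)>0$. Passing to the limit in (11) in the same way now gives
$$\mathrm{Law}(x\mid\omega,\mu,\phi)=\frac{\Delta_\beta\,\mu^{\otimes m}}{\mu^{\otimes m}(\Delta_\beta)}.\tag{12}$$

*Step 2: $\mu$ is a function of $\omega$.* Apply (7) to $h(y)=\sqrt\beta\,\zeta(\ell*(\delta_y-\theta))$, with chaos $M=M_\zeta$. By (6), $\sigma_y=\delta_y-\theta$, and the covariance of $h$ is
$$-\ell(y-y')+\ell*\theta(y)+\ell*\theta(y')+\mathcal E(\theta).$$
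Formula (7) then describes the joint law of $(\omega+m\theta,x)$. It shows that
$$\mathrm{Law}(x\mid\omega)=\frac{\Delta_\beta\,\bar M^{\otimes m}}{\bar M^{\otimes m}(\Delta_\beta)},\tag{13}$$
where $\bar M$ is the probability measure on $U$ proportional to $e^{-\beta(m-1)\ell*\theta}M_{\omega+m\theta}$. This measure is a function of $\omega$, with full support and no atoms.

Take the conditional expectation of (12) given $\omega$ and compare with (13). Neither $\mu^{\otimes m}$ nor $\bar M^{\otimes m}$ charges $\{\Delta_\beta=0\}$, so we may divide by $\Delta_\beta$:
$$\mathbb E\Big[\frac{\mu^{\otimes m}}{\mu^{\otimes m}(\Delta_\beta)}\,\Big|\,\omega\Big]=\frac{\bar M^{\otimes m}}{\bar M^{\otimes m}(\Delta_\beta)}.$$
For $f\in C(U)$, integrate $(f-\bar M(f))^{\otimes m}$ against these finite measures. We get
$$\mathbb E\Big[\frac{(\mu(f)-\bar M(f))^m}{\mu^{\otimes m}(\Delta_\beta)}\,\Big|\,\omega\Big]=0 .$$
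As $m$ is even, $\mu=\bar M$. By (12), $\phi$ and $x$ are then conditionally independent given $\omega$. Hence there is a function $\psi$ with
$$\mathbb E[\phi\mid\zeta,x]=\psi(\omega).\tag{14}$$

*Step 3: the window reveals nothing more about the field outside.* Let $\mathcal D_{\rm out}$ be the set of $b\in\mathcal D_0$ supported outside $\overline W$. Each such $b$ equals $-\operatorname{div}v$ for some $v\in C_c^\infty$ that is constant on $W$. For $d=1$, take a primitive. For $d=2$, the complement of $\overline W$ is connected, so $v$ can be chosen with support there.

The map $T_R^v$ acts on $RW$ as a translation. By (10) and stationarity, every bounded function $F$ of $\mathcal X\cap RW$ therefore satisfies $\mathbb E[Fe^{\Lambda_{T_R^v}}]=\mathbb EF$. Proposition 4 and Lemma 5 give
$$\mathbb E\big[\Phi\,e^{\beta\zeta(\ell*b)}\big]=\mathbb E[\Phi]\ \mathbb E\big[e^{\beta\zeta(\ell*b)}\big]$$
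whenever $\Phi$ is a bounded continuous function of $\phi^0$ and of finitely many $\zeta(f)$ with $f\in C_c^\infty(W)$. So the family $(\zeta(\ell*b))_{b\in\mathcal D_{\rm out}}$ is independent of $(\phi^0,\zeta|_W)$.

This family and $\zeta|_W$ together generate $\zeta$. Indeed, by (6), a function in $\dot H^{d/2}$ orthogonal to $\ell*\mathcal D_{\rm out}$ is constant outside $\overline W$. By dilation and mollification, it then lies in the closure of $C_c^\infty(W)$. We conclude that, for some function $\psi_0$,
$$\mathbb E[\phi^0\mid\zeta]=\psi_0(\zeta|_W).\tag{15}$$

*Step 4: conclusion.* On the event that every $x_i$ lies outside $\overline W$, we have $\phi=\phi^0$ and $\omega|_W=\zeta|_W$. So (14) and (15) give $\psi(\omega)=\psi_0(\omega|_W)$ on this event. By (13), the event has positive conditional probability given $\omega$, almost surely. Hence $\psi(\omega)=\psi_0(\omega|_W)$ almost surely.

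Now condition on the event that $x_{R,i}\in W$ exactly for $i\le j$. Its probability given $\mathcal X$ tends to a positive constant. So the conditional law of $\xi\cap RW$ is $P_R^{(j)}+o(1)$ in total variation, and
$$\int\phi_R\,dP_R^{(j)}\to\mathbb E\,\psi_0\Big(\zeta|_W-\sum_{i\le j}\delta_{y_i}\Big)=\mathbb E\big[\psi_0(\zeta|_W)Z^{(j)}\big]=\mathbb E[\phi^0Z^{(j)}].\qquad∎$$

*Proof of Theorem 1(a).* Let $\phi_R=\pm1$ be given by the Hahn decomposition of $P_{R,\lambda}-\Psi(\omega_R)P_R$. Take a sequence that realizes the upper limit in (9) and along which $(\zeta_R,\phi_R(\mathcal X))$ converges in law. By (5) and Proposition 7, the total variation norm converges to $\mathbb E[\phi^0(Z_\lambda-\Psi(\zeta))]$. This proves (9), and the proof for $P_R^{(j)}$ is identical.

The variables $\Psi(\zeta)$ are dense in $L^1(\sigma(\zeta|_W))$, so (9) and Lemma 5 imply the joint convergence of the likelihood ratios. Their limits are positive with mean one, which gives mutual contiguity.

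Finally, Step 1 applies unchanged with $\hat x_R$ in place of $\phi_R$. By (12), any subsequential limit $\hat x$ almost surely differs from every $x_i$. Conditioning as in Step 4, and using (5), proves the last claim. ∎

### 4.4 Finding the missing points when $\beta\ge2d$

We first work in the Gaussian model, where $\omega=\zeta|_W-\sum_{i\le j}\delta_{y_i}$. The missing points will be recovered as exceptionally high points of the potential.

Let $F_n(y)=\int_{n_0}^n\chi(e^ty)\,dt$. For $x$ in a given compact subset of $W$, choose $n_0$ so that $F_n(\cdot-x)$ is supported in $W$. This choice does not affect the set
$$H(\omega)=\Big\{x\in W:\ \limsup_{n\to\infty}n^{-1/3}\big[-\omega(F_n(\cdot-x))-n\big]=+\infty\Big\}.$$
We claim that $H(\omega)=\{y_1,\dots,y_j\}$ almost surely.

Put $\Gamma_n(x)=-\zeta(F_n(\cdot-x))$. We have
$$\hat F_n(k)=|k|^{-d}\int_{e^{-n}|k|}^{e^{-n_0}|k|}s^{d-1}\hat\chi(s)\,ds,\qquad\int_0^\infty s^{d-1}\hat\chi(s)\,ds=d\pi.$$
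It follows that $\operatorname{Var}\Gamma_n(x)=n/\beta+O(1)$ and $\mathbb E|\Gamma_n(x)-\Gamma_n(x')|^2\le Ce^{2n}|x-x'|^2$. On a cube of side $e^{-n}$, the expected supremum of $\Gamma_n$ is therefore $O(1)$. The Borell–TIS inequality gives
$$\mathbb P\Big(\sup_{\rm cube}\Gamma_n>n+n^{1/4}\Big)\le C\exp\big(-\beta n/2-\beta n^{1/4}\big).$$
Since $\beta\ge2d$, this remains summable after a union bound over $O(e^{dn})$ cubes. So almost surely, on each compact set, $\Gamma_n\le n+n^{1/4}$ for large $n$. If $x$ is not one of the $y_i$, then $\sum_iF_n(y_i-x)$ stays bounded, and $x\notin H(\omega)$.

At $x=y_i$, this sum is $n+O(1)$. For fixed $x$, the event $\{\limsup_nn^{-1/3}\Gamma_n(x)=\infty\}$ has probability at least $1/2$, because $\mathbb P(\Gamma_n(x)>n^{2/5})\to1/2$. The event is invariant under the shifts $\zeta\mapsto\zeta+b$, $b\in\mathcal D_0$, which are dense in the Cameron–Martin space. By the Gaussian zero-one law (Bogachev, 1998, Section 2.5), it has probability one. Since the $y_i$ are independent of $\zeta$, the claim follows.

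Now let $j$ be random with a Poisson law. The set $\Pi=\{y_i\}$ is almost surely a measurable function of $\omega$. It can thus be approximated in probability, with the correct cardinality, by finitely valued and almost everywhere continuous functions of finitely many $\omega(f)$, $f\in C_c^\infty(W)$. By Lemma 5 and the ergodic theorem, $(\omega_R|_W,\Pi_R)\Rightarrow(\omega,\Pi)$. A diagonal argument produces $\hat\Pi_R$. These estimators are consistent for each fixed $j$, since each has positive probability, and hence for each $\lambda$. This proves Theorem 1(b). ∎

## 5 Summary and discussion

We determined the limit of the problem of testing a stationary log-gas against its rare thinnings. The answer depends only on $d$, $\beta$ and the window, and changes abruptly at $\beta=2d$. For the Ginibre ensemble, Corollaries 2 and 3 give an explicit power envelope against which any test of hyperuniformity can be benchmarked. They also show that the sign of the density fluctuations, which structure factor estimators discard, carries information.

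Our results have limits. We obtain no rate of convergence, and we take the intensity and $\beta$ as known. The upper bounds on power remain valid when they are unknown. Our proof also relies on the DLR equations. It would be interesting to know whether a similar transition occurs for other processes with $S(k)\asymp|k|^d$, such as planar perturbed lattices.

## Appendix A Proof of Proposition 4

After rescaling $r$, we may assume that $v$ is supported in $B_1$. Write $T=T_r^v$, which is a diffeomorphism for large $r$. The signed measure $T_\#\mathrm{Leb}-\mathrm{Leb}$ has density $r^{-d}b_r(\cdot/r)$, where $b_r\in\mathcal D_0$ is supported in $B_1$ and $b_r=b+O(r^{-d})$ in every $C^n$ norm.

Let $\sigma_n=\chi(2^{-n}\cdot)\bar{\mathcal X}$. For large $n$, replacing $\mathcal X$ by $T\mathcal X$ turns $\sigma_n$ into $T_\#\sigma_n+r^{-d}b_r(\cdot/r)$. The interaction terms of $\Lambda_T$ are the limit, as $n\to\infty$, of the resulting change in $\frac\beta2\iint_{x\ne y}\ell(x-y)\,\sigma_n(dx)\sigma_n(dy)$. Expanding the square gives
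$$\Lambda_T(\mathcal X)=\mathcal X(\log\det DT)+\beta\zeta_r(f_r)-\tfrac\beta2\mathcal E(b_r)+\tfrac\beta2q_r,$$
where $f_r=(\ell*b_r)\circ(\mathrm{id}+r^{-d}v)$ and
$$q_r=r^{-d}\lim_n\iint_{x\ne y}\kappa(x,y)\,\sigma_n(dx)\sigma_n(dy),\qquad\kappa(x,y)=r^d\log\frac{|Tx-Ty|}{|x-y|}.$$
By the ergodic theorem, the Jacobian term tends almost surely to $\int\operatorname{div}v=0$. Next, $f_r-\ell*b=O(r^{-d})$ in every seminorm of $\mathcal T$, so $\zeta_r(f_r-\ell*b)=O(r^{-d})$ in $L^2$. Also $\mathcal E(b_r)\to\mathcal E(b)$. It remains to prove that $q_r\to0$.

With $e=(x-y)/|x-y|$,
$$\kappa(x,y)=r^d\log\Big|e+r^{-d}\int_0^1Dv\Big(\frac{y+t(x-y)}r\Big)e\,dt\Big|,\tag{16}$$
and $\kappa$ vanishes unless $x$ or $y$ lies in $B_r$. Fix $s_0\ge1$. Split $\kappa$ into $\kappa\,\chi(\frac{x-y}{s_0})$ and the pieces
$$\kappa_s=\kappa\,\Big[\chi\big(\tfrac{x-y}{2s}\big)-\chi\big(\tfrac{x-y}s\big)\Big],\qquad s=s_0,2s_0,4s_0,\dots$$
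The piece $\kappa_s$ is supported in $\{s\le|x-y|\le4s\}$.

*Short distances.* For $|x-y|\le2s_0$, (16) gives $\kappa=e\cdot Dv(x/r)e+O(s_0/r)$. Consider the matrix-valued random measure
$$\tau(dx)=\bar{\mathcal X}(dx)\int_{y\ne x}(e\otimes e)\,\chi\big(\tfrac{x-y}{s_0}\big)\bar{\mathcal X}(dy).$$
It is stationary. Up to a constant, it is dominated by $(\mathcal X+\mathrm{Leb})(B(x,2s_0))\,(\mathcal X+\mathrm{Leb})(dx)$, which has finite intensity. The same dominating measure controls the error term. By the ergodic theorem, the contribution to $q_r$ converges almost surely to $\operatorname{tr}\big(\bar\tau\int Dv\big)$. This is zero because $v$ has compact support.

*Intermediate distances.* For $s\le8r$, (16) shows that the derivatives of $\kappa_s$ of order $n$ are $O(s^{-n})$. Insert $1=s^{-d}\int\theta(\frac{x-u}s)\,du$ and apply (3). These pieces contribute at most
$$Cr^{-d}\int_{B_{41r}}\sum_{s\ge s_0}s^{-d}D_s(u)^2\,du .$$
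By the ergodic theorem, this converges almost surely to a random variable with mean $O(s_0^{-d})$.

*Long distances.* For $s>8r$, the piece $\kappa_s$ splits into two symmetric parts. In one of them $|x|\le r$ and $Ty=y$. That part is $O(r/s)$, each derivative in $x$ costs $O(1/r)$, and each derivative in $y$ costs $O(1/s)$. These bounds survive multiplication by the cutoffs $\chi(2^{-n}\cdot)$. By (3), the total contribution is at most
$$Cr^{-d}\sum_{s>8r}\frac rs\,D_r(0)D_s(0).$$
This justifies the termwise limit in $n$. Its mean is $O(r^{-d})$, which is summable along geometric sequences.

Letting $r\to\infty$ and then $s_0\to\infty$ completes the proof. ∎

## Appendix B Proof of Proposition 6

Fix $\beta'\in(0,\beta)$ such that $\gamma=d-\beta+\beta'/2>0$. This is possible exactly when $\beta<2d$. We show that bringing a point from distance $R$ into a ball of radius $r$ typically costs a factor $(r/R)^{\beta'/2}$, and then sum over scales.

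**Step 1: pushing a unit charge outwards.** Let $K\ge16$ be large and $r_i=K^i$. In this step, constants $C$ do not depend on $K$. Define
$$v(x)=\big[\chi(4x/K)-\chi(x)\big]\frac{x}{\varpi|x|^d},$$
with $\varpi=2$ if $d=1$ and $\varpi=2\pi$ if $d=2$. Then $b=-\operatorname{div}v$ is a probability density on $\{K/4\le|x|\le K/2\}$ minus a probability density on $\{1\le|x|\le2\}$. Consequently,
$$|\mathcal E(b)-\log K|\le C,\qquad\Big|\int\frac{v(x)\cdot x}{|x|^2}dx-\log K\Big|\le C.\tag{17}$$
For $i\ge1$, let $T_i=T^v_{r_i}$. For large $K$, this is a radial diffeomorphism, equal to the identity outside $A_i=\{r_i\le|z|\le r_{i+1}/2\}$, and $|T_iz-z|\le|z|^{1-d}$. Let $T_{j,n}=T_j\circ\dots\circ T_{n-1}$, with $T_{n,n}=\mathrm{id}$.

Let $\mathcal G_{n,a}$ be the event that
$$\Lambda_{T_{j,n}}\big((\mathcal X\setminus\{x'\})\cup\{y\}\big)\ \ge\ t_j:=\frac{\beta'}2\log\frac{r_n}{r_j}-a$$
for all $1\le j\le n$, all $y\in B_{r_j/2}\setminus\mathcal X$, and all $x'\in\mathcal X$ with $|x'|\ge r_n$. We claim that, for $K$ large enough,
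$$\lim_{a\to\infty}\ \inf_n\ \mathbb P(\mathcal G_{n,a})=1.\tag{18}$$

The annuli $A_i$ are disjoint, so
$$\Lambda_{T_{j,n}}\big((\mathcal X\setminus\{x'\})\cup\{y\}\big)=\sum_{i=j}^{n-1}\Big[\Lambda_{T_i}(\mathcal X)+\beta I_i(y)-\beta I_i(x')+\beta\sum_{i'=j}^{i-1}J_{i,i'}\Big].$$
Here, with $z\in\mathcal X\cap A_i$ and $z'\in\mathcal X\cap A_{i'}$,
$$I_i(y)=\sum_z\big[\ell(T_iz-y)-\ell(z-y)\big],$$
$$J_{i,i'}=\sum_{z,z'}\big[\ell(T_iz-T_{i'}z')-\ell(T_iz-z')-\ell(z-T_{i'}z')+\ell(z-z')\big].$$

Almost surely, $\mathcal X(B_t)\le2|B_t|$ for large $t$. So for all $i$ beyond a finite random index,
$$\sum_{z\in\mathcal X,\,1\le|z|\le r_i}|z|^{1-d}\le Cr_i,\qquad\sum_{z\in\mathcal X,\,|z|\ge r_i}|z|^{-1-d}\le C/r_i .$$
Enlarging that index if necessary, the following bounds hold beyond it.

- Each summand of $J_{i,i'}$ is $O(|z|^{-1-d}|z'|^{1-d})$, so $\sum_{i'<i}|J_{i,i'}|\le C$.
- If $|x'|\ge r_i$ and $i'<i$, each summand of $I_{i'}(x')$ is $O(|z|^{1-d}/r_i)$, so $\sum_{i'<i}|I_{i'}(x')|\le C$.
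- If $|y|\le r_i/2$, each summand of $I_i(y)$ equals $(T_iz-z)\cdot z/|z|^2+O(r_i|z|^{-1-d})$. By the ergodic theorem and (17), $I_i(y)\ge\log K-C$.
- By Proposition 4 and (17), $\Lambda_{T_i}(\mathcal X)\ge Y_i-\frac\beta2\log K-C$, where $Y_i=\beta\zeta_{r_i}(\ell*b)$.

For the finitely many remaining $i$, the same quantities are bounded uniformly in $y$ and $x'$. Choose $K$ so that $\frac12(\beta-\beta')\log K$ exceeds the total of the constants by at least $1$. We obtain a finite random variable $\Xi$, not depending on $j,n,y,x'$, with
$$\Lambda_{T_{j,n}}\big((\mathcal X\setminus\{x'\})\cup\{y\}\big)\ge\frac{\beta'}2\log\frac{r_n}{r_j}+(n-j)+\sum_{i=j}^{n-1}Y_i-\Xi .$$

Since $|\hat b(k)|\le C_K\min(|k|,|k|^{-1})$, the bound (2) gives $\mathbb E(\sum_{i\in I}Y_i)^2\le C_K|I|$ for every finite set $I$. Apply the Rademacher–Menshov maximal inequality on dyadic ranges of $n-j$. It yields
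$$\mathbb P\Big(\exists j\le n:\ \Big|\sum_{i=j}^{n-1}Y_i\Big|>n-j+a\Big)\le C_K\sum_{l\ge0}\frac{(l+1)^22^l}{(2^{l-1}+a)^2}.$$
This tends to zero as $a\to\infty$, uniformly in $n$, and (18) follows.

**Step 2: the cost of moving a point inwards.** From now on $K$ is fixed. For $u\in\mathbb Z^d$, let $\square_u=u+[-\frac12,\frac12)^d$. Let $\mathcal G^u$ be the event that $\mathcal X-u$ satisfies $\mathcal G_{n,a}$, that $\mathcal X(\square_u)\le a$, and that
$$\int_{B(u,r_1/2)}|y-z|^{-\beta}\nu_{\mathcal X}(dy)\le a\,\nu_{\mathcal X}(B(u,r_1/2))\quad\text{for all }z\in\mathcal X\cap\square_u.\tag{19}$$
The integral is finite because the density of $\nu_{\mathcal X}$ contains the factor $|y-z|^\beta$. By stationarity and (18), $\mathbb P(\mathcal G^u)\to1$ as $a\to\infty$, uniformly in $u$ and $n$.

Let $\bar\nu_{x'}$ be the restriction of $\nu_{\mathcal X\setminus\{x'\}}$ to $RU$, normalized to have mass one. By (4) with $m=1$, for $F\ge0$,
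$$\mathbb E\sum_{x'\in\mathcal X\cap RU}\int F(\mathcal X\setminus\{x'\},y)\,\bar\nu_{x'}(dy)=\mathbb E\sum_{y\in\mathcal X\cap RU}F(\mathcal X\setminus\{y\},y).$$
Let $F(\eta,y)$ be the indicator that $y\in B(u,r_j/2)$ and $\Lambda_{T_{j,n}}((\eta\cup\{y\})-u)\ge t_j$. The map $T_{j,n}$ fixes $B_{r_j/2}$ pointwise. By stationarity and (10), the right-hand side is therefore at most
$$e^{-t_j}\,\mathbb E\big[\mathcal X(B_{r_j/2})\,e^{\Lambda_{T_{j,n}}(\mathcal X)}\big]=e^{-t_j}|B_{r_j/2}|.$$
By the definition of $\mathcal G_{n,a}$, it follows that for $j\le n$,
$$\mathbb E\Big[\mathbf 1_{\mathcal G^u}\sum_{x'\in\mathcal X\cap RU,\ |x'-u|\ge r_n}\bar\nu_{x'}(B(u,r_j/2))\Big]\le Ce^a\,r_j^d\Big(\frac{r_j}{r_n}\Big)^{\beta'/2}.\tag{20}$$

**Step 3: summing over scales.** Fix a small $\varrho>0$, and choose $n$ with $r_n\le\varrho R/2<r_{n+1}$. Let $u$ be the site with $X_1\in\square_u$. Let $\Omega$ be the event that:

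- $\mathcal X(RU)\ge|RU|/2$;
- the $x_{R,i}$ are at distance at least $\varrho$ from each other and from $\partial U$;
- $\mathcal G^u$ holds.

Summing over the possible values of $u$ gives
$$\mathbb P(\Omega^c)\le C\varrho+C\,\mathbb E\big[\mathcal X(\square_0)\mathbf 1_{(\mathcal G^0)^c}\big]+o(1).$$
This is arbitrarily small for small $\varrho$ and large $a$ and $R$. Below, constants may depend on $\varrho$, $a$, $K$, $m$ and $U$.

Take $\varepsilon<\varrho/(8K^2)$ and $R$ large. Let $j_\varepsilon$ be the least $j$ with $r_j\ge4\varepsilon R$. Then $r_{j_\varepsilon}\le4K\varepsilon R$ and $j_\varepsilon\le n$. The image of $\mu_R$ under dilation by $R$ is proportional to
$$\prod_{i\ne2}\Big(\frac R{|y-X_i|}\Big)^\beta\,\bar\nu_{X_2}(dy).$$
Each factor is bounded below on $RU$. On $\Omega$, the factors with $i\ge3$ are bounded above on $B(X_1,\varepsilon R)$. Hence, on $\Omega$,
$$\mu_R(B(x_{R,1},\varepsilon))\le C\int_{B(X_1,\varepsilon R)}\Big(\frac R{|y-X_1|}\Big)^\beta\bar\nu_{X_2}(dy)\le C\sum_{j=1}^{j_\varepsilon}\Big(\frac R{r_j}\Big)^\beta\bar\nu_{X_2}(B(u,r_j/2)).$$
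For the second inequality we split into annuli. On the innermost ball we used (19), together with the fact that $|y-X_2|$ varies there by a bounded factor.

On $\Omega$ we also have $|X_2-u|\ge r_n$. Fix a site $u$ and a point $x'\in\mathcal X$. If $\mathcal G^u$ holds and $\mathcal X(RU)\ge|RU|/2$, then
$$\mathbb P(X_1\in\square_u,\ X_2=x'\mid\mathcal X)\le CR^{-2d}.$$
There are $O(R^d)$ possible sites, so (20) gives
$$\mathbb E\big[\mathbf 1_\Omega\,\mu_R(B(x_{R,1},\varepsilon))\big]\le C\sum_{j\le j_\varepsilon}\Big(\frac{r_j}R\Big)^{d-\beta+\beta'/2}\le C\varepsilon^\gamma .$$
Markov's inequality concludes the proof. ∎

## Appendix C Validity of Assumption A1

To prove (1), it is enough to find one Schwartz function $f$ with $\int f\ne0$ and $\sup_{R\ge R_0}\mathbb E\zeta_R(f)^2<\infty$. Indeed, this variance is at least $cR^{2d}\mathcal S(B_{c/R})$.

*The Ginibre ensemble.* At unit intensity, $S(k)=1-e^{-|k|^2/4\pi}$, so (1) holds. Bufetov and Qiu (2017) show that the conditional law in a bounded set is proportional to $\Delta_2$ times the one-body weights
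$$e^{-\pi|y|^2}\lim_{L\to\infty}\prod_{|z|\le L}|1-y/z|^2,$$
where the product runs over the exterior points. The Gaussian factor is our background term, since $\int_{B_L}\log|1-y/z|\,dz=\pi|y|^2/2$ for $L>|y|$. The sharp cutoff can be replaced by $\chi(\cdot/L)$, because the difference has variance $O(1/L)$. This follows from $\operatorname{Var}\mathcal X(f)=\frac12\iint|f(x)-f(y)|^2e^{-\pi|x-y|^2}dx\,dy$.

*The $\mathrm{Sine}_\beta$ process.* Dereudre et al. (2021, Theorem 1.1) prove the DLR equations with weights $\lim_L\prod_{|z|\le L}|1-y/z|^\beta$. These agree with ours, because $\chi$ is an average of indicators of centered intervals and $\int_{-L}^L\log|1-y/z|\,dz\to0$.

For the circular $\beta$-ensemble with angles $\vartheta_1,\dots,\vartheta_N$, Jiang and Matsumoto (2015, Theorem 1(a)) give
$$\mathbb E\Big|\sum_{l=1}^Ne^{in\vartheta_l}\Big|^2\le C_\beta\,n,\qquad1\le n\le N/2 .$$
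Take a nonzero Schwartz function $f\ge0$ with $\hat f$ supported in $[-1,1]$. Rescale the ensemble to the circle of length $N$ and periodize $f(\cdot/R)$. The resulting linear statistic has variance bounded uniformly in $N$ and $R\ge1$. Convergence to $\mathrm{Sine}_\beta$ (Killip and Stoiciu, 2009) and Fatou's lemma give local square integrability and (1). Chhaibi and Najnudel (2018) use the same moment bound to prove rigidity.

*The one-component plasma.* Leblé (2024, Theorem 1 and Corollary 1.1) proves that every bulk limit point is stationary and satisfies the canonical DLR equations, with smooth dyadic cutoffs as in Section 2.2. For $f\in C_c^\infty$, the fluctuations $\zeta_R(f)$ of the finite plasma have exponential moments bounded uniformly in $R\ge R_0$, as long as the support of $f(\cdot/R)$ stays in the bulk (Serfaty, 2023; see also Leblé, 2024, Sections 3 and 4). By Fatou's lemma, these bounds pass to the limit points. They imply unit intensity, local square integrability and (1).
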